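# The Price of Preconditioner Drift: Tight Round Complexity of Federated Learning with Client-Specific Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients with non-IID data have different curvature, so they call for different preconditioners. The convergence theorem of FedPAC charges this *preconditioner drift* as extra noise. We show that the theorem fails as stated, and we determine what drift really costs. Let each of $N$ non-convex clients be smooth with respect to its own matrix $H_i$. With $S$ clients per round and $K$ stochastic gradients per client, we obtain the rate
$$\frac{\Delta}{R}\Big(1+\frac{\Gamma}{S}\Big)+\sqrt{\frac{\Delta\sigma^2}{SKR}}$$
in the averaged geometry, where $\Gamma$ is the value of a convex program in $H_1,\dots,H_N$. No bound on gradients or on gradient heterogeneity is needed. For *every* family of matrices sharing a constant fraction of their curvature, we prove a matching lower bound against all randomized algorithms. It is tight up to constants under uniform client sampling, and up to $\min\{K,\sqrt{\log N}\}$ when the server selects clients. At drift level $D$, the worst-case factor is, up to constants, $\min\{N,\sqrt N(1+D)^{1/2}\}$ under uniform sampling and $\min\{N,\sqrt N(1+D)^{1/4}\}$ under selection.

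## 1 Introduction

Preconditioned optimizers adapt their steps to the geometry of the loss. In federated learning (FL), each client has a geometry of its own. Liu et al. (2026) named the mismatch preconditioner drift and proposed FedPAC to reduce it. Their main result, Theorem 5.7, asserts
$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(x^r)\|^2\lesssim\frac{L\Delta}{R}+\sqrt{\frac{L\Delta\sigma_l^2+L_\Theta^2G^2\bar\Delta_D}{SKR}},\tag{1}$$
where $G$ bounds the gradients and $\bar\Delta_D$ measures drift.

This bound is false in general (Proposition 5.4). Its assumptions also describe all curvature by one number $L$. They therefore cannot express why clients need different preconditioners, and they leave open the following question.

*How many rounds does a mismatch of client geometries cost, whatever algorithm is used?*

We separate two kinds of drift. Disagreement between the optimizers' internal states need not appear in the rate at all. Disagreement between the curvatures that those states estimate has an unavoidable cost, which we compute. Our contributions are as follows.

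- **A convergence theorem with no drift in the noise term.** It allows a smoothness matrix per client and the whole class of preconditioners behind (1). It drops the bounded-gradient and Lipschitz-state assumptions (Theorem 5.5).
- **A lower bound for each family of geometries.** The matrices may be non-commuting, and we build the hard instance from the dual solution of their convex program. The bound covers arbitrary local updates and message sizes (Theorem 5.6).
- **Sharp drift laws.** Drift costs its square root under uniform sampling and its fourth root under selection (Theorem 5.7). Orientation matters as well: families with identical spectra can have polynomially different complexities, so no scalar smoothness constants determine the answer (Section 6).

## 2 Related Work

### 2.1 First-order FL with heterogeneous clients

SCAFFOLD (Karimireddy et al., 2020) tolerates arbitrary heterogeneity. For $L$-smooth clients with bounded variance, the best rate we know is that of SCAFFOLD-M (Cheng et al., 2024),
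$$\frac{L\Delta}R\Big(1+\frac{N^{2/3}}S\Big)+\sqrt{\frac{L\Delta\sigma_l^2}{SKR}}.$$
The factor $\sqrt N$ is known with smooth sample losses (Cheng et al., 2024) or exact gradients (Fang et al., 2018; Li et al., 2021; Jiang et al., 2025). Peng et al. (2026) proved that $\Omega(N+\sqrt NL\Delta/\epsilon^2)$ exact component queries are necessary. Theirs is the closest lower bound. It treats $H_i=LI$ and counts queries, whereas we treat matrix families and count rounds.

### 2.2 Matrix smoothness and non-uniform sampling

Client-specific smoothness matrices were used for compression by Safaryan et al. (2021) and Li et al. (2023). Agarwal et al. (2020) used leverage scores in convex risk minimization. The closest upper bound is the weighted analysis of PAGE by Tyurin et al. (2023). For exact gradients, inserting our inequality (6) into it gives the upper halves of the drift laws, counted in queries. It can be polynomially suboptimal for a given family (Section 6). We know of no earlier lower bound in terms of drift.

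### 2.3 Preconditioned optimization in FL

Takezawa et al. (2025) showed that averaging local Muon steps can stall, and corrected the gradient before transforming it. We use the same order of operations. FedMIX-P (Liu, 2026) identifies a similar bias for linear preconditioners and removes it by sending the weight of local preconditioning to zero. Its rate requires bounded heterogeneity.

## 3 A Unified Model of Client Geometry

### 3.1 Problem Setup

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $x\in\mathbb R^{n\times m}$, where $N\ge2$ and $f(x^0)-\inf f\le\Delta$. The norm $\|\cdot\|$ is Frobenius, and $\|x\|_A^2=\operatorname{tr}(x^\top Ax)$.

In a round, each participating client receives a message, makes at most $K\ge2$ adaptive stochastic gradient calls, and replies. Under **uniform sampling**, the participants form a fresh uniform $S$-subset. Under **selection**, the server picks at most $S$ clients. Let $R_0$ be the expected number of rounds needed to contact everyone once. It equals $\lceil N/S\rceil$ under selection and is $O(\frac NS\log N)$ under uniform sampling.

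### 3.2 Client Geometries

Client $i$ has a known positive definite matrix $H_i\in\mathbb R^{n\times n}$ that bounds its curvature. For instance, a linear layer with inputs $A_i$ followed by a 1-smooth loss admits any $H_i\succeq A_i^\top A_i$, a damped K-FAC factor (Martens and Grosse, 2015). Taking $m=1$ covers arbitrary matrices acting on the vectorized model. Put
$$\bar H=\frac1N\sum_iH_i,\qquad W_i=\frac1N\bar H^{-1/2}H_i\bar H^{-1/2},\qquad w_i=\|W_i\|_{\rm op}.$$
Then $\sum_iW_i=I$ and $w_i\le1$. We call the family **$\theta$-aligned** if $H_i\succeq\theta\bar H$ for all $i$. Mixing any family with its mean, as $(1-\theta)H_i+\theta\bar H$, produces one.

### 3.3 Measuring Preconditioner Drift

**Definition 1 (Drift and participation factor).** The relative drift is $\mathcal D=\frac1N\sum_i\|NW_i-I\|_{\rm op}^2$. The participation factor is
$$\Gamma_{\rm sel}=\min\Big\{\sum_ip_i:\ p_i>0,\ \sum_i\frac{w_iW_i}{p_i^2}\preceq I\Big\}.\tag{2}$$
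Requiring equal $p_i$ gives $\Gamma_{\rm uni}=N\|\sum_iw_iW_i\|_{\rm op}^{1/2}$. We write $\Gamma$ for the factor of the participation model in use.

The quantity $\mathcal D$ is the drift metric of Liu et al. (2026) for the states $H_i$, measured in spectral norm after whitening by $\bar H$.

## 4 Our Algorithm: Geometry-Aware Client Polling

FedPoll has two components.

**(1) Polling by geometry.** The server contacts client $i$ at a rate set by the solution $p_i$ of (2), increased to account for noise. It tracks that client's gradient on three time scales. The estimator combines a SAGA-type refresh (Defazio et al., 2014), SARAH differences (Nguyen et al., 2017), and nested reference points (Zhou et al., 2018).

**(2) Preconditioning after aggregation.** A map $\mathcal P_t$ is applied to the aggregated estimate. The default is $\mathcal P_t(v)=\bar H^{-1}v$. An average of the clients' own maps $\mathcal P_{\Theta_i}$ is also allowed.

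Below, $\hat\nabla f_i(x)$ is the mean of $\lfloor K/2\rfloor$ fresh stochastic gradients.

> **Algorithm 1 (FedPoll).** Input: rates $p_i$ attaining $\Gamma$, horizon $T$, noise budget $\nu$, stepsize $\gamma$. Set
> $$\bar\sigma^2=\frac{\sigma^2}{\lfloor K/2\rfloor},\quad\lambda=\frac{\bar\sigma^2}{N\nu},\quad B=\max\{1,\lceil\lambda\rceil\},\quad h_i=\max\{1,\lfloor(p_i+\lambda)^{-1/2}\rfloor\}.$$
>
> 1. Contact every client once. Initialize $B$ copies of its estimator with the same value $g_i^{-h_i}=\hat\nabla f_i(x^0)$.
> 2. For $t=0,\dots,T-1$, do (a)–(c) independently for each client and copy, and then do (d).
>
>    (a) Let $t'$ be the largest multiple of $h_i$ below $t$. Let $q=4/5$ if $h_i^2\mid t$. Otherwise let $q=1/h_i$ if $h_i\mid t$, and $q=1/h_i^2$ if not.
>
>    (b) Draw $\chi\sim\mathrm{Bernoulli}(q)$. The client is needed only if $\chi=1$.
>
>    (c) If $h_i^2\mid t$, set $g_i^t=g_i^{t'}+\frac\chi q\big(\hat\nabla f_i(x^t)-g_i^{t'}\big)$. Otherwise set $g_i^t=g_i^{t'}+\frac\chi q\big(\hat\nabla f_i(x^t)-\hat\nabla f_i(x^{t'})\big)$.
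>
>    (d) Let $g^t$ be the mean over clients and copies. Set $x^{t+1}=x^t-\gamma\mathcal P_t(g^t)$.
> 3. Return $\hat x$ chosen uniformly from $x^0,\dots,x^{T-1}$.

Under uniform sampling all $h_i$ coincide. For each step and copy, the server draws $Z\sim\mathrm{Bin}(N,q)$ and uses the first $Z$ distinct clients to arrive in fresh rounds, ordering each cohort at random. By symmetry, the resulting indicators $\chi$ are independent Bernoulli variables.

## 5 Theoretical Analysis

We state the assumptions first. The symbols $\lesssim$, $O$, $\Theta$, $c$ and $C$ involve only universal constants.

**Assumption 5.1 (Client-specific smoothness).** For all $i,x,y$, $\|\nabla f_i(x)-\nabla f_i(y)\|_{H_i^{-1}}\le\|x-y\|_{H_i}$.

**Assumption 5.2 (Bounded variance).** Each call uses a fresh sample and returns an unbiased $g$ with $\mathbb E\|g-\nabla f_i(x)\|_{\bar H^{-1}}^2\le\sigma^2$.

**Assumption 5.3 (Coercive and bounded maps).** For all $t$ and $v$, $\langle v,\mathcal P_t(v)\rangle\ge\mu\|v\|^2_{\bar H^{-1}}$ and $\|\mathcal P_t(v)\|_{\bar H}\le M\|v\|_{\bar H^{-1}}$. Put $\kappa=M/\mu$.

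The maps may be nonlinear and may depend on the whole history. Averaging preserves Assumption 5.3, and the default map has $\kappa=1$.

**Proposition 5.4 (FedPAC can stall).** *Bound (1) fails under its stated assumptions, even without noise or drift.*

*Proof.* Take $N=S=2$, one local step, $f_{1,2}(x)=\frac12(x\pm1)^2$, a constant state, and $\mathcal P(v)=\max\{v,2v\}$. This map has $\mu=1$ and $M=2$. At $x^0=-1/3$ the preconditioned gradients are $4/3$ and $-4/3$. So FedPAC's global direction stays zero, its server model never moves, and its gradients stay bounded. The left side of (1) is $1/9$, while the right side is $O(1/R)$. ∎

**Theorem 5.5 (Convergence of FedPoll for non-convex functions).** *Let Assumptions 5.1–5.3 hold and let $R\ge R_0$. In either participation model, FedPoll with the parameters of Appendix A uses $O(R)$ rounds in expectation and satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2_{\bar H^{-1}}\lesssim\kappa^2\left[\frac\Delta R\Big(1+\frac\Gamma S\Big)+\sqrt{\frac{\Delta\sigma^2}{SKR}}\right].\tag{3}$$

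Call an algorithm *$\epsilon$-accurate* if $\mathbb E\|\nabla f(\hat x)\|_{\bar H^{-1}}^2\le\epsilon^2$ on every instance with gap at most $\Delta$ that satisfies Assumptions 5.1 and 5.2. With the default map, FedPoll is $\epsilon$-accurate in $O(\mathcal R(\Gamma))$ expected rounds, where
$$\mathcal R(\Gamma)=R_0+\frac\Delta{\epsilon^2}\Big(1+\frac\Gamma S\Big)+\frac{\Delta\sigma^2}{SK\epsilon^4}.$$

**Theorem 5.6 (Lower bound for every aligned family).** *Fix a $\theta$-aligned family and $\epsilon^2\le c\theta\Delta$. For all sufficiently large $m$, every $\epsilon$-accurate randomized algorithm has worst-case expected number of rounds at least*
$$c\theta\,\mathcal R(\Gamma_{\rm uni})\ \text{ under uniform sampling},\qquad c\theta\,\mathcal R\!\left(\frac{\Gamma_{\rm sel}}{\min\{K,\sqrt{\log_2 2N}\}}\right)\ \text{ under selection}.$$

**Theorem 5.7 (Drift laws).** *Let $D\ge0$ and $\epsilon^2\le c\Delta$. Over all dimensions and all families with $\mathcal D\le D$, the minimax expected number of rounds is $\Theta(\mathcal R(\Gamma_D))$ for every $S$ and $K\ge2$, where*
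$$\Gamma_D=\begin{cases}\min\{N,\sqrt N(1+D)^{1/2}\}&\text{under uniform sampling},\\ \min\{N,\sqrt N(1+D)^{1/4}\}&\text{under selection}.\end{cases}\tag{4}$$

**(1) What replaces the FedPAC bound?** Its setting is $H_i=LI$, where $\Gamma=\sqrt N$ and $\sigma^2=\sigma_l^2/L$. Then (3) reads
$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\kappa^2\left[\frac{L\Delta}R\Big(1+\frac{\sqrt N}S\Big)+\sqrt{\frac{L\Delta\sigma_l^2}{SKR}}\right].\tag{5}$$
None of $G$, $L_\Theta$ and $\bar\Delta_D$ appears. With the default map, this special case already improves the $N^{2/3}$ of SCAFFOLD-M.

**(2) When does drift matter?** Curvature drift enters only through $\Gamma$. It does not affect the order of the complexity once $\Gamma\lesssim S+\sigma^2/(K\epsilon^2)$. When the drift term dominates, additional local steps and larger messages cannot improve on (4).

## 6 Examples

Both examples have $W_i=\frac1{2N}I+\frac12B_i$ with $\sum_iB_i=I$, so they are $\frac12$-aligned.

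### 6.1 Comparison with Existing Sampling Rules

Let $N=n^2$, with $B_i=e_ie_i^\top$ for $i\le n$ and $B_i=0$ otherwise. The table gives the coefficient of $\Delta/\epsilon^2$ in the number of client contacts for exact gradients. All methods are applied after whitening by $\bar H$.

| Method | Coefficient | Order here |
|---|---|---|
| Best possible with uniform sampling | $\Gamma_{\rm uni}$ | $N$ |
| PAGE bound, sampling by smoothness constants | $\sqrt N\sum_iw_i$ | $N$ |
| Weighted PAGE bound with (6) and the best law $\pi$ | $\sqrt N\min_\pi\lVert\sum_iw_iW_i/\pi_i\rVert_{\rm op}^{1/2}$ | at least $N^{3/4}$ |
| FedPoll with selection | $\Gamma_{\rm sel}$ | $N^{1/2}$ |

The third row holds because some $i\le n$ has $\pi_i\le1/n$. The last uses the feasible rates $p_i=\sqrt{w_i}$.

### 6.2 Equal Spectra, Different Complexity

Let $N=k^4$ and $n=k^3$ with $k\ge2$. For $k^3$ "narrow" clients, $kB_i$ is a coordinate projection of rank one. For $k$ "wide" clients, $kB_i$ is a coordinate projection that omits $k^2$ coordinates. The rest have $B_i=0$.

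- In the first family, the narrow clients cover the first $k^2$ coordinates $k$ times each, and all wide clients omit those coordinates. Use the dual formula (7) with $QQ^\top$ uniform on them. Narrow clients have $a_i\ge1/(2k^2)$, so $\Gamma_{\rm sel}\ge N^{5/8}/2$.
- In the second family, the narrow clients use distinct coordinates and the wide clients omit disjoint blocks. The rates $2/k$, $2$ and $2/k^2$ for the three types are feasible in (2), so $\Gamma_{\rm sel}\le6N^{1/2}$.

The two families have the same mean, the same drift, and the same spectrum client by client.

## 7 Conclusion

Mismatched curvature determines how often each client must be heard from, and it leaves the statistical term unchanged. Program (2) gives the contact rates. For aligned families, its dual supplies an instance showing that the resulting cost is essentially necessary.

## 8 Limitations and Future Work

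**Algorithm.** FedPoll differs from FedPAC. It spends local computation on minibatches, needs fixed known curvature bounds, and stores $O(NB)$ gradients at the server. Assumption 5.3, like its counterpart for (1), excludes exactly normalized maps such as Muon. We report no experiments.

**Lower bounds.** Theorem 5.6 needs large $m$ and weakens as $\theta\to0$. For a fixed family under selection with large $K$, a gap of $\sqrt{\log N}$ remains.

## Appendix A: Proof of Theorem 5.5

### A.1 Setup and Notation

In all appendices we change variables so that $\bar H=I$, $H_i=NW_i$ and $x^0=0$. Assumption 5.1 gives
$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le N^2w_i\|x-y\|_{W_i}^2.\tag{6}$$
Integrating the assumption along a segment and averaging over $i$ gives
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|^2.$$

Let $\nu$ be the bracket in (3), $T=\lceil\Delta/\nu\rceil$ and $\gamma=\mu/(7M^2)$. If $\nu>\Delta$, return $x^0$ at once, since $\|\nabla f(x^0)\|^2\le2\Delta$. Otherwise $T\le2\Delta/\nu$. The definitions of $h_i$ and $B$ imply
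$$h_i^4\le1+p_i^{-2},\qquad h_i^2\lambda\le B,\qquad B/h_i^2\le4(p_i+\lambda).$$

### A.2 A Key Lemma: The Estimation Error

**Lemma A.1.** *With $e^t=g^t-\nabla f(x^t)$,*
$$\sum_{t<T}\mathbb E\|e^t\|^2\le8\sum_{t<T}\mathbb E\|x^{t+1}-x^t\|^2+7T\nu.$$

*Proof.* **Step 1: Innovations.** Fix a client and a copy. Write $h=h_i$, $u^t=\nabla f_i(x^t)$, $e_i^t=g_i^t-u^t$ and $\delta_t=\mathbb E\|u^{t+1}-u^t\|^2$.

When $h^2\mid t$, the error $e_i^t$ has mean zero given the past, and
$$\mathbb E\|e_i^t\|^2\le\tfrac14\mathbb E\|g_i^{t'}-u^t\|^2+\tfrac54\bar\sigma^2.$$
At other times $e_i^t-e_i^{t'}$ has mean zero given the past, and
$$\mathbb E\|e_i^t-e_i^{t'}\|^2\le\frac1q\Big(h\sum_{t'\le j<t}\delta_j+2\bar\sigma^2\Big).$$
So $e_i^t$ is a sum of martingale differences over a deterministic set of times. At any one time these differences are conditionally independent across clients and copies. The errors of distinct client–copy pairs are therefore orthogonal.

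**Step 2: One client.** Let epoch $k$ consist of the times $kh^2\le t<(k+1)h^2$ with $t<T$. Let $D_k$ be the sum of $\delta_t$ over it, and let $A_k=\mathbb E\|e_i^{kh^2}\|^2$. At each multiple of $h$ in the epoch,
$$\mathbb E\|e_i^t\|^2\le A_k+h^2D_k+2h(h-1)\bar\sigma^2.$$
At the next refresh write $g_i^{t'}-u^t=e_i^{t'}+(u^{t'}-u^t)$. This gives
$$A_{k+1}\le\tfrac12\big(A_k+h^2D_k+2h(h-1)\bar\sigma^2\big)+\tfrac12hD_k+\tfrac54\bar\sigma^2\le\tfrac12A_k+h^2D_k+\tfrac54h^2\bar\sigma^2.$$
Since $A_0\le\frac32\bar\sigma^2$, we get $A_k\le\frac52h^2\bar\sigma^2+h^2\sum_{j<k}2^{j+1-k}D_j$.

A time not divisible by $h$ adds at most $h^3\sum_{t'\le j<t}\delta_j+2h^2\bar\sigma^2$ to the error at $t'$. Each $\delta_j$ occurs in at most $h$ such sums, and each epoch has at most $h^2$ times. Hence
$$\sum_{t<T}\mathbb E\|e_i^t\|^2\le4h^4\sum_{t<T}\delta_t+7Th^2\bar\sigma^2.$$

**Step 3: All clients.** By orthogonality and (6),
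$$\sum_{t<T}\mathbb E\|e^t\|^2\le4\sum_{t<T}\mathbb E\sum_ih_i^4w_i\|x^{t+1}-x^t\|_{W_i}^2+\frac{7T\bar\sigma^2}{BN^2}\sum_ih_i^2.$$
Feasibility in (2) gives $\sum_ih_i^4w_iW_i\preceq2I$. The last term is at most $7T\nu$ because $h_i^2\lambda\le B$. ∎

### A.3 Descent and Final Rate

Put $\eta=\gamma M=1/(7\kappa)$. Assumption 5.3 gives $\|x^{t+1}-x^t\|\le\eta\|g^t\|$ and
$$f(x^{t+1})\le f(x^t)-\frac\eta\kappa\|g^t\|^2+\eta\|e^t\|\|g^t\|+\frac{\eta^2}2\|g^t\|^2.$$
Bound the cross term by $\frac14\|e^t\|^2+\eta^2\|g^t\|^2$ and sum over $t$. With $\mathcal G=\sum_{t<T}\mathbb E\|g^t\|^2$, Lemma A.1 yields
$$\frac\eta\kappa\mathcal G\le\Delta+\tfrac72\eta^2\mathcal G+2T\nu,\qquad\text{so}\qquad\mathcal G\le14\kappa^2(\Delta+2T\nu).$$
A second use of the lemma gives $\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le3\mathcal G+14T\nu\lesssim\kappa^2T\nu$. This is (3).

### A.4 Counting Rounds

Suppose one step of one copy needs $a$ clients in expectation. We claim it takes at most $1+5a/S$ expected rounds. This is clear under selection.

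Under uniform sampling, generate each cohort by independent uniform draws until $S$ distinct clients appear. Each round then uses at least $S$ draws. Seeing $Z$ distinct clients takes at most $NZ/(N-Z+1)$ draws in expectation. Since $q\le4/5$,
$$\mathbb E\frac Z{N-Z+1}=\sum_{k=1}^N\binom N{k-1}q^k(1-q)^{N-k}\le\frac q{1-q}\le5q,$$
which proves the claim.

Each copy needs client $i$ at most $1+3T/h_i^2$ times in expectation. If $B>1$, then $h_i=1$ and the count is at most $T$. The expected total is thus at most $N+12T(\Gamma+N\lambda)$. We also have $N/S\le R_0$, $B\le1+N\lambda/S$ and $N\lambda\le3\sigma^2/(K\nu)$. So the expected number of rounds is
$$\lesssim R_0+T\Big(1+\frac\Gamma S+\frac{\sigma^2}{SK\nu}\Big)\lesssim R.\qquad∎$$

## Appendix B: Proof of Theorem 5.6

It suffices to prove each term of $\mathcal R$ separately. We use random rotations (Carmon et al., 2020), Bernoulli masking (Arjevani et al., 2023), and a chain split between two teams (Arjevani and Shamir, 2015). Stages that require many clients also appear in Peng et al. (2026), with a different encoding. Here every client's part must also respect its prescribed matrix.

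### B.1 The Dual Program

For $Q\in\mathbb R^{n\times n}$ with $\|Q\|=1$, put $a_i=\sqrt{w_i}\,\|Q\|_{W_i}$. Then $a_i>0$ and $\sum_ia_i^2\le1$.

**Lemma B.1.** *We have*
$$\Gamma_{\rm sel}=\max_{\|Q\|=1}\Big(\sum_ia_i^{2/3}\Big)^{3/2},\qquad\Gamma_{\rm uni}=N\max_{\|Q\|=1}\Big(\sum_ia_i^2\Big)^{1/2}.\tag{7}$$

*Proof.* The matrix $\rho=QQ^\top$ ranges over all positive semidefinite matrices of trace one. This gives the second formula. By homogeneity,
$$\Gamma_{\rm sel}^2=\inf_\pi\max_\rho\sum_iw_i\operatorname{tr}(\rho W_i)/\pi_i^2,$$
where $\pi$ ranges over positive probability vectors. The expression is convex in $\pi$ and linear in $\rho$, whose domain is compact and convex. Sion's minimax theorem therefore exchanges the two operations. Finally, Hölder's inequality gives $\inf_\pi\sum_ia_i^2/\pi_i^2=(\sum_ia_i^{2/3})^3$. ∎

### B.2 Reduction to a Discovery Game

A *template of size $\mathcal T$* consists of smooth, globally Lipschitz functions $\phi_1,\dots,\phi_N$ on $\mathbb R^{n\times d}$ with sum $F$. A call by client $i$ sees the function $\phi_i+(\xi/q-1)P/N$, where $\xi\sim\mathrm{Bernoulli}(q)$, $P(0)=0$ and $\|\nabla P\|\le C$. Unless stated otherwise, $q=1$ and $P=0$.

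Given a set $\mathcal K$ of *known* columns, call $X$ *$\mathcal K$-small* if all other columns have norm below $\delta$. Here $\delta>0$ is small and depends on the template. We require three properties.

- **(T1)** $|\nabla^2\phi_i[E,E]|\le(C/\theta)\|E\|_{W_i}^2$ and $F(0)-\inf F\le C\mathcal T$.
- **(T2)** A *discovery rule* assigns to each call a set $\mathcal K^+\supseteq\mathcal K$. It depends only on $\mathcal K$, $i$, $\xi$ and the known columns of the query. Near every $\mathcal K$-small query, the function seen does not depend on columns outside $\mathcal K^+$.
- **(T3)** Some sets $\mathcal K$ are declared *unfinished*. For these, every $\mathcal K$-small $X$ has a *witness*: a unit $E$ with $\langle\nabla F(X),E\rangle\ge c$ and $\langle X,E\rangle\ge-C'$. Only $C'$ may depend on the template.

In the *discovery game*, each participant starts a round with all columns found in earlier rounds. It enlarges its own set by the rule at each of its $K$ calls.

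**Lemma B.2.** *There is a universal $c_1>0$ with the following property. Take a template with $\mathcal T=c_1\theta\Delta/\epsilon^2$ and $1/q\le1+c_1\sigma^2/\epsilon^2$. Suppose that under every strategy the game is unfinished after $\lfloor R\rfloor$ rounds with probability at least $3/4$. Then, for large $m$, every $\epsilon$-accurate algorithm needs at least $R/4$ expected rounds on some instance.*

*Proof.* **Step 1: Embedding.** Subtract constants so that $\phi_i(0)=0$. Draw $U\in\mathbb R^{m\times d}$ with Haar-random orthonormal columns. Let $\chi(x)$ be a fixed smooth function of $\|x\|/\varrho$ with values in $[0,1]$, equal to 1 for $\|x\|\le\varrho/4$ and to 0 for $\|x\|\ge\varrho/2$. Define
$$\tilde\phi_i(x)=\chi(x)\phi_i(xU)+\frac{\|x\|^2}{2N\sqrt\varrho},\qquad\tilde P(x)=\chi(x)P(xU),\qquad\tilde F=\sum_i\tilde\phi_i.$$
Since $\phi_i$ is Lipschitz, the extra Hessian terms tend to zero as $\varrho\to\infty$, uniformly in $x$ and $m$. Hence (T1) and $\|\nabla\tilde P\|\le C$ persist for large $\varrho$.

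If $\|x\|\ge\varrho/4$, the quadratic term dominates and $\|\nabla\tilde F(x)\|\ge1$. If $\|x\|<\varrho/4$ and $xU$ has a witness $E$, then
$$\langle\nabla\tilde F(x),EU^\top\rangle\ge c-C'/\sqrt\varrho\ge c/2.$$

**Step 2: Hiding.** Queries with $\|x\|\ge\varrho/2$ reveal nothing about $U$. Define an ideal run that answers every other query with the columns of $U$ outside $\mathcal K^+$ set to zero.

Consider a query in this run. Condition on the algorithm's randomness, the cohorts, the coins, and the columns read in earlier rounds or by this client in this round. The query $x$ is then fixed. Each unread column $u$ is uniform on the unit sphere of a subspace of dimension at least $m-d$. For $\|x\|<\varrho/2$, Markov's inequality gives
$$\Pr(\|xu\|\ge\delta)\le\frac{\varrho^2}{\delta^2(m-d)}.$$
The same holds for the output. For large $m$, a union bound shows that with probability at least $3/4$ all these points $xU$ are $\mathcal K$-small during the first $\lfloor R\rfloor$ rounds. By (T2), the real and ideal runs then coincide.

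An algorithm using at most $R/4$ expected rounds stops within $R$ rounds with probability at least $3/4$. So with probability at least $1/4$, (T3) and Step 1 give $\|\nabla\tilde F(\hat x)\|\ge c/2$.

**Step 3: Scaling.** Let $L_0=C/\theta$, $\alpha=5\epsilon/c$ and $f_i(x)=N\alpha^2L_0\tilde\phi_i(x/(\alpha L_0))$. Scale the oracle in the same way. Then $|\nabla^2f_i[E,E]|\le\|E\|_{H_i}^2$, which implies Assumption 5.1. For small $c_1$, the gap is at most $C\alpha^2L_0\mathcal T\le\Delta$ and the variance is at most $C\alpha^2(1/q-1)\le\sigma^2$. Yet $\mathbb E\|\nabla f(\hat x)\|^2\ge\alpha^2c^2/16>\epsilon^2$, a contradiction. ∎

From now on $\mathcal T=c_1\theta\Delta/\epsilon^2$. By the hypothesis on $\epsilon$, we may assume $\mathcal T\ge20$.

### B.3 Gates and Keys Adapted to a Matrix

Fix a smooth $\psi$ that is 0 on $(-\infty,\frac14]$, is 1 on $[\frac12,\infty)$, and has positive derivative in between. Fix a smooth odd nondecreasing $\varsigma$ that is the identity on $[-1,1]$ and equals 2 on $[3,\infty)$. Put $\varphi=2+\varsigma$ and $\omega(z)=\int_0^{-z}\psi$. Then $0\le\varphi\le4$, $\omega\ge0$, $\omega'\le0$, and $\varphi'-\omega'\ge1$ on $(-\infty,1]$.

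A *holder* $j$ is either a client, with $V_j=W_j$, or one of at most two teams of at least $N/3$ clients, with $V_j=I$. Thus $\sum_jV_j\preceq3I$. Let $(v_j,u_j)$ be a top eigenpair of $V_j$ with $\|u_j\|=1$, and let $a_j=\sqrt{v_j}\|Q\|_{V_j}$. Holders carry positive *weights* $b_j^2$ that sum to one.

A *gate* of holder $j$, with center $Y^\circ$ and radius $\ell\ge10b_j/a_j$, is the following function of a block $Y\in\mathbb R^{n\times n}$:
$$G(Y)=1-\psi\left(\frac{\|Y-Y^\circ\|_{V_j}^2}{\ell^2\|Q\|_{V_j}^2}\right).$$
Each gate has its own column $Z$, called a *key*, with value $z=u_j^\top Z/b_j$ and weight $b_j^2$. Its *key term* and *private term* are
$$\mathsf k=b_j^2\big(\omega(z)-G(Y)\varphi(z)\big),\qquad\mathsf p=-\frac{b_j^2}{v_j}G(Y)\varsigma(v_jz).$$
Given one key per holder, their *quorum* is
$$A=1-\psi\Big(4\sum_jb_j^2(1-\psi(z_j))\Big).$$

**Lemma B.3.**

1. *We have $|\nabla^2\mathsf p[E,E]|\lesssim\|E_Y\|_{V_j}^2+\|E_Z\|_{V_j}^2$ and $|\nabla^2\mathsf k[E,E]|\lesssim\|E_Y\|_{V_j}^2+\|E_Z\|^2$. The $E_Y$ terms are absent off the support of $G$.*
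2. *On $|z|<1/4$, neither $\mathsf k-\mathsf p$ nor any quorum depends on $Z$.*
3. *$A$ is nondecreasing in the key values and has gradient and Hessian of norm $O(1)$. It vanishes if the keys with value at most $1/4$ weigh at least $1/8$.*
4. *Let $F$ be the sum of the key terms and of terms nonincreasing in all key values. If some quorum has $A<1$ and its keys with $G<1$ weigh at most $0.03$, then a witness exists.*

*Proof.* The condition on the radius gives
$$b_j|\nabla G[E_Y]|\lesssim\sqrt{v_j}\|E_Y\|_{V_j},\qquad b_j^2|\nabla^2G[E_Y,E_Y]|\lesssim v_j\|E_Y\|_{V_j}^2.\tag{8}$$
Part 1 follows from the product rule, $v_j\le1$, and $v_j(u_j^\top E_Z)^2\le\|E_Z\|_{V_j}^2$.

On $|z|<1/4$ we have $\mathsf k-\mathsf p=-2b_j^2G$ and $\psi(z)=0$, which is part 2. Part 3 follows from the definition, the chain rule and $\sum_jb_j^2=1$.

For part 4, $A<1$ implies that the keys with value below $1/2$ weigh more than $1/16$. Those among them with $G=1$ have total weight $\beta^2>1/16-0.03>1/36$. Each of these has $\partial F/\partial z_j\le-b_j^2$. Let $E$ have columns $-b_ju_j/\beta$ at these keys and zeros elsewhere. Then $\langle\nabla F,E\rangle\ge\beta\ge1/6$ and $\langle X,E\rangle\ge-1/2$. ∎

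**Distributing the objective.** In both templates below, let $P_j$ be the sum of the private terms of holder $j$, and let $F_0=F-\sum_jP_j$. We split $F_0$ equally among all clients and $P_j$ equally among the members of $j$. This defines the $\phi_i$.

In both, Lemma B.3 will give $|\nabla^2F[E,E]|\lesssim\|E\|^2$ and $|\nabla^2P_j[E,E]|\lesssim\|E\|_{V_j}^2$. Consequently
$$|\nabla^2\phi_i[E,E]|\lesssim\|E\|^2/N+\|E\|_{W_i}^2\le(2/\theta)\|E\|_{W_i}^2.$$
By part 2, a small key enters only its holder's private term.

### B.4 The Relay Template

Split the clients into two teams. Given $Q$ and a probability vector $\pi$, give weight $1/3$ to each team and weight $\pi_i/3$ to each client with $\pi_i>0$. Put $\ell=10\max_i\sqrt{\pi_i}/a_i$, which is at least 10 because $\sum_ia_i^2\le1$. We also use a *teams-only* version, with weights $1/2$ and $\ell=10$.

There are $T=\lfloor\mathcal T/\ell\rfloor$ stages. Stage $t$ has a block $Y_t$ and one gate per holder on that block, with center $\ell Q$ and radius $\ell$. Let $A_t$ be the quorum of its keys, with $A_0=1$. Put $d_t=\|Y_t-\ell Q\|$ and $\Psi(d)=\int_0^d\psi(u)\psi(|u-\ell|)\,du$. Define
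$$F=\sum_{t=1}^T\big[\Psi(d_t)-A_{t-1}\varphi(\ell-d_t)\big]+\sum\mathsf k.$$

**(T1).** Both radial functions are constant for $d_t\le1/4$, and each summand involves at most two consecutive stages. With Lemma B.3 this gives the Hessian bounds. Also $F(0)\le T\ell$ and $F\ge-8T$.

**(T2).** A call reveals $Y_t$ if $t=1$ or the known keys of stage $t-1$ weigh more than $7/8$. If $Y_t$ is known, the call reveals the stage-$t$ keys of the caller and its team. This rule is valid by Lemma B.3, since for small $Y_t$ the function $\Psi(d_t)$ is constant and all gates on $Y_t$ vanish.

**(T3).** The game is unfinished while $Y_T$ is unknown. Then no key of stage $T$ is known, so $A_T=0$. Take the first $t$ with $A_t<1$, so that $A_{t-1}=1$.

- If $d_t\ge1/2$, let $E=(Y_t-\ell Q)/d_t$ in block $t$. The gates are nonincreasing along $E$. Hence $\langle\nabla F,E\rangle\ge\Psi'(d_t)+\varphi'(\ell-d_t)\ge1$, and $\langle X,E\rangle\ge-\ell$.
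- If $d_t<1/2$, every stage-$t$ gate with $G<1$ satisfies $\|Y_t-\ell Q\|_{V_j}^2>25b_j^2$. Their keys weigh at most $3d_t^2/25<0.03$, so Lemma B.3(4) applies.

**Cost of finishing.** Let $r_t$ be the round in which $Y_t$ is first revealed. In that round no client can obtain the other team's stage-$t$ key, so $r_{t+1}>r_t$. Thus finishing takes at least $T$ rounds.

Moreover, clients of $\pi$-mass at least $1/2$ must participate during rounds $r_t,\dots,r_{t+1}$. Each round lies in at most two such intervals. If $\mathcal T\ge2\ell$, finishing therefore requires
$$\sum_r\pi(\mathcal S_r)\ge\frac{T-1}4\ge\frac{\mathcal T}{12\ell},\tag{9}$$
where $\mathcal S_r$ is the cohort of round $r$.

### B.5 Bounds That Hold for Every $K$

**The term $\mathcal T$.** The teams-only relay and Lemma B.2 give $\Omega(\mathcal T)$ rounds in both models.

**Uniform sampling.** Take $Q$ optimal for $\Gamma_{\rm uni}$ and $\pi_i\propto a_i^2$. Then $\ell=10N/\Gamma_{\rm uni}$. If $\mathcal T<2\ell$, then $\Gamma_{\rm uni}\mathcal T/S\le20R_0$, which B.7 covers. Otherwise, the left side of (9) has mean at most $RS/N$ after $R$ rounds. By Markov's inequality, Lemma B.2 applies with $R=\Gamma_{\rm uni}\mathcal T/(480S)$.

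**Selection.** Fix any $Q$ and sort $a_1\ge\dots\ge a_N$. For $0\le l\le\lfloor\log_2N\rfloor$, put
$$I_l=\{i:2^{l-1}<i\le2^l\},\qquad\Lambda_l=|I_l|^{3/2}a_{2^l},\qquad\Lambda=\sum_l\Lambda_l.$$
The relay with $\pi$ uniform on $I_l$ has radius $\ell_l=10|I_l|/\Lambda_l$. We show that $\Omega(\Lambda\mathcal T/S)$ rounds are needed. By B.7 we may assume $\Lambda\mathcal T>40N$.

Discard the levels with $\mathcal T<2\ell_l$. Each has $\Lambda_l\mathcal T<20|I_l|$, so the remaining levels sum to some $\Lambda'\ge\Lambda/2$. Place their relays on disjoint columns and set
$$\phi_i(X)=\sum_l\beta_l^2\phi_i^{(l)}\big(X^{(l)}/\beta_l\big),\qquad\beta_l^2=\Lambda_l/\Lambda'.$$
Properties (T1) and (T2) carry over. Declare the game unfinished if the unfinished levels have $\sum\beta_l^2\ge1/2$. If $E_l$ are their witnesses, the normalization of $\sum\beta_lE_l$ is a witness, so (T3) holds.

By (9), finishing level $l$ takes at least $\Lambda_l\mathcal T/120$ contacts with $I_l$. The sets $I_l$ are disjoint, so the game is unfinished after $\Lambda'\mathcal T/(240S)$ rounds. This proves the claim.

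Finally, take $Q$ optimal for $\Gamma_{\rm sel}$. Then
$$\Gamma_{\rm sel}^{2/3}\le\sum_l2^la_{2^l}^{2/3}\le2\sum_l\Lambda_l^{2/3}\le2(\log_22N)^{1/3}\Lambda^{2/3},$$
so $\Lambda\gtrsim\Gamma_{\rm sel}/\sqrt{\log_22N}$.

### B.6 The Clock Template

This template gives the terms $\Gamma_{\rm sel}\mathcal T/(SK)$ and $\sigma^2\mathcal T/(SK\epsilon^2)$. Let $T=\lfloor\mathcal T\rfloor$. Take holders whose spacings $\tau_j=10b_j/a_j$ are all at least 2.

There is one block $Y$, known from the start. Write $Y=sQ+Y^\perp$ with $s=\langle Q,Y\rangle$. Holder $j$ has gates of radius $4\tau_j$ centered at $k\tau_jQ$, for integers $0\le k\le T/\tau_j$. Any $Y$ lies in the supports of at most six of them. Let $A_t$ be the quorum that uses key number $\lfloor t/\tau_j\rfloor$ of each holder $j$.

Add *flags* $y_1,\dots,y_T$, each the first entry of a new column. Put $\psi_t=\psi(y_t)$, with $\psi_t=1$ for $t\le0$ and $\psi_t=0$ for $t>T$. Let $\zeta(u)=\psi(u+1)-\psi(u)$. It is supported in $(-1,1)$, and its integer translates form a partition of unity. Let $\eta(u)=1-\psi(|u|/4)$. Define
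$$\Phi=\omega(-\|Y^\perp\|)-s+2\sum_{t\ge1}(1-\psi_t)\int_{-\infty}^{s-t}\zeta,$$
$$F=C_0\Phi+\sum_{t=1}^T\big[\omega(y_t)-\psi_t-\eta(s-t)(\psi_{t-1}+\psi_{t+1})A_t\varphi(y_t)\big]+\sum\mathsf k.$$
Every term is nonincreasing in the flags and key values, and $\partial_s\Phi=\sum_{t\in\mathbb Z}(1-2\psi_t)\zeta(s-t)$.

At most five factors $\eta(s-t)$ and six gates per holder are active at any point. By (8) and Cauchy–Schwarz, the $Y$-gradient of $F-C_0\Phi$ has norm at most a universal $C_1$. Set $C_0=2C_1+2$.

**(T1).** The same bounded overlap gives the Hessian bounds. Since $\Phi(0)=0$ and $\Phi\ge-s+2(s-T-2)_+\ge-T-2$, the gap is $O(T)$.

**(T2).** A call reveals $y_t$ if the known keys of $A_t$ weigh more than $7/8$ and either $t=1$ or an adjacent flag is known. It also reveals the caller's at most six keys whose gate supports contain $Y$. This rule is valid by Lemma B.3 and the flatness of $\psi$ and $\omega$ near zero. Flags are thus revealed in order.

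**(T3).** The game is unfinished while $y_T$ is unknown, and then $\psi_T=0$. Use the first case that applies.

- If $\|Y^\perp\|\ge1/2$, the direction of $Y^\perp$ is a witness.
- If $|\partial_s\Phi|\ge1/2$, then $\operatorname{sign}(\partial_s\Phi)Q$ is a witness. Here a positive sign forces $s>0$ and a negative sign forces $s<T+1$.
- If some $\psi_t\in[\frac14,\frac34]$, then $y_t<1/2$ and $\partial F/\partial y_t\le-\psi'(y_t)\le-c$. Decreasing $y_t$ is a witness.
- Otherwise there is $t\in\{1,\dots,T\}$ with $|s-t|<1$, $\psi_t<1/4$, and a neighbor whose $\psi$-value exceeds $3/4$. If $A_t=1$, then $\partial F/\partial y_t\le-3/4$, and decreasing $y_t$ is a witness. If $A_t<1$, note that the gates of $A_t$ have centers within $1.5\tau_j$ of $sQ$. Any of them with $G<1$ has $\|Y^\perp\|_{V_j}>\frac12\tau_j\|Q\|_{V_j}\ge5b_j$. Their keys weigh less than $0.03$, so Lemma B.3(4) applies.

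**Cost of finishing.** A key of holder $j$ occurs in at most $2\tau_j$ quorums. Finishing therefore requires
$$\sum_{\text{known keys}}2\tau_jb_j^2\ge7T/8.\tag{10}$$

**Selection.** Take $Q$ optimal for $\Gamma=\Gamma_{\rm sel}$. Then $\pi_i=(a_i/\Gamma)^{2/3}$ is a probability vector. Let the holders be the clients in $J=\{i:\Gamma\pi_i\le2\}$. Since $\pi_i=a_i^2/(\Gamma\pi_i)^2$, we have $\pi(J)\ge3/4$.

Put $b_i^2=\pi_i/\pi(J)$. Then $\tau_i\ge5$ and $\tau_ib_i^2\le16/\Gamma$. By (10), finishing takes $\Omega(\Gamma T)$ calls. Lemma B.2 gives $\Omega(\Gamma\mathcal T/(SK))$ rounds.

**Noise.** Let the only holder be the team of all clients, so $\tau=10$. Let $P$ be its private part. Then $P(0)=0$ and $\|\nabla P\|\le C$. Take $1/q=1+c_1\sigma^2/\epsilon^2$.

A call sees $(F_0+\xi P/q)/N$, so it reveals keys only when $\xi=1$. By (10), finishing needs $\Omega(T)$ such calls. Their expected number in $R$ rounds is at most $qRSK$. Markov's inequality and Lemma B.2 give $\Omega(\sigma^2\mathcal T/(SK\epsilon^2))$ rounds in both models.

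### B.7 The Term $R_0$

Draw a uniform sign $\iota$ and independent standard Gaussians $\gamma_i$, with sample mean $\bar\gamma$. Use exact gradients of
$$f_i(x)=\tfrac12\|x\|_{H_i}^2+\big(\iota\sqrt{2\Delta}+\varrho(\gamma_i-\bar\gamma)\big)x_{11}.$$
The gap is $\Delta$, and $\|\nabla f(\hat x)\|^2\ge2\Delta$ whenever $\iota\hat x_{11}\ge0$.

Any $N-1$ of the linear coefficients form a nondegenerate Gaussian vector. Its laws under the two signs approach each other in total variation as $\varrho\to\infty$. On the event that $j$ is the least index never contacted, the run depends only on the other coefficients. Summing over $j$ gives
$$\mathbb E\|\nabla f(\hat x)\|^2\ge\Delta\Pr(\text{some client is missed})-o(1).$$
For $\epsilon^2\le\Delta/4$, all clients are therefore contacted with probability at least $1/2$.

Let $\bar R$ be the expected number of rounds. Under selection, $\bar R\ge R_0/2$ follows. Under uniform sampling, the first $\lfloor4\bar R\rfloor$ cohorts cover all clients with probability at least $1/4$. Repeating independent blocks of this length gives $R_0\le16\bar R$. This completes the proof of Theorem 5.6. ∎

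## Appendix C: Proof of Theorem 5.7

**Upper bounds.** Let $d_i=\|NW_i-I\|_{\rm op}$, so that $Nw_i\le1+d_i$. The rates $p_i=1$ are feasible in (2), so both factors are at most $N$. The rates $p_i=\sqrt{w_i}$ are also feasible. Hence
$$\Gamma_{\rm sel}\le\sum_i\sqrt{w_i}\le\sqrt N\big(1+\sqrt{\mathcal D}\big)^{1/2},\qquad\Gamma_{\rm uni}\le N\Big(\sum_iw_i^2\Big)^{1/2}\le\sqrt N\big(1+\sqrt{\mathcal D}\big).$$
Now apply Theorem 5.5.

**Lower bound under uniform sampling.** Take $n=1$, $u=\min\{\frac12,\sqrt{D/N}\}$ and $W_i=(1-u)/N+u\,\mathbf 1\{i=1\}$. This family is $\frac12$-aligned. It has $\mathcal D=u^2(N-1)\le D$ and $\Gamma_{\rm uni}\ge\max\{\sqrt N,Nu\}\gtrsim\Gamma_D$. Apply Theorem 5.6.

**Lower bound under selection.** Take $n=\min\{N,\max\{1,\lfloor\sqrt D\rfloor\}\}$. Split the clients into $n$ groups of sizes $k_g\in[N/(2n),2N/n]$. For a client in group $g$, put
$$W_i=\frac I{2N}+\frac{e_ge_g^\top}{2k_g}.$$
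This family is $\frac12$-aligned. Its drift is zero if $n=1$, and at most $n^2\le D$ otherwise. Every $Q$ gives $a_i^2\ge n/(8N^2)$.

The last level in B.5 contains at least $N/4$ clients, so $\Lambda\gtrsim\sqrt{Nn}\gtrsim\Gamma_D$. Thus B.5 gives $\Omega(\Gamma_D\Delta/(S\epsilon^2))$ rounds with no logarithmic loss. Theorem 5.6 supplies the remaining terms. ∎
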